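# The Price of Fixing Loop-Free Routes in Advance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Algorithms for joint routing and flow control often optimize over one acyclic forwarding graph per destination, fixed before the traffic is known. We ask how much throughput this costs when the graphs are chosen as well as possible. Packets may carry one of $r$ rewritable labels, and the graphs need only be acyclic on node–label pairs. We construct directed networks with $n$ nodes, one destination and $d$ possible sources in which every choice loses a factor $\beta$ for some source, where $r^2\beta$ is at least $2^{\Omega(\sqrt{\log d})}$ and at least $2^{\Omega((\log n/\log\log n)^{1/3})}$. Polylogarithmically many labels therefore cannot guarantee a polylogarithmic loss. Conversely, in every directed network, $r$ and $\beta$ can both be held to $2^{O(\sqrt{\log d\log\log n})}\log^3 n$ for any given list of $d$ demands, and to $2^{O(\sqrt{\log n})}$ for all demands at once. The exponent $1/2$ of $\log d$ is thus exact for networks of size quasi-polynomial in $d$. In terms of $n$ alone, a gap between $1/3$ and $1/2$ remains. With symmetric link capacities, $r$ and $\beta$ can both be polylogarithmic.**

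***Index Terms*—Multipath routing, loop-free routing, network utility maximization, DAG projections, lower bounds.**

## I. Introduction

Take a network described by a digraph $\mathcal G(\mathcal N,\mathcal L)$ with $n$ nodes, in which link $l$ has capacity $c_l>0$. Nair and Manjunath [1] give a distributed algorithm that adapts session rates $x_s$ and destination-based routing fractions concurrently. They prove that it maximizes

$$f=\sum_s U_s(x_s)-\sum_l\phi_l(w_l), \tag{1}$$

where $U_s$ is a utility, $w_l$ is the load of link $l$, and $\phi_l$ is a congestion cost.

The maximum is taken over a restricted set of routings. Their Assumption (A1) requires the permitted next hops toward each destination to form an acyclic graph, fixed before the algorithm starts. This prevents loops without further signalling. It leaves open how the graphs should be chosen, and how far the restricted optimum is from the optimum of the network.

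Under (A1) itself the gap can be large. In the complete network with unit capacities, some node can forward only on its direct link to the destination, so it gets rate $1$ instead of $n-1$. One rewritable header bit repairs this example by permitting all two-hop paths. A hop counter of $\lceil\log n\rceil$ bits repairs every example. The real question is what can be done between these extremes.

We therefore allow $r$ header labels and require acyclicity only on node–label pairs. We call such a family of forwarding graphs a *plan*. Its *price* $\beta$ is the worst factor of throughput that it loses when the routing fractions are chosen optimally. Our results are as follows.

1. There are directed networks with one destination and $d$ possible sources in which every plan has $r^2\beta\ge 2^{\Omega(\sqrt{\log d})}$. In the same networks, $r^2\beta\ge2^{\Omega((\log n/\log\log n)^{1/3})}$. This holds with one active session, and for randomized plans (Theorem 1).
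2. For every directed network and every list of $d$ feasible demands, some plan has $r,\beta\le 2^{O(\sqrt{\log d\log\log n})}\log^3n$ on that list. For all feasible demands at once, some plan has $r,\beta\le2^{O(\sqrt{\log n})}$ (Theorem 2).
3. With symmetric capacities, $O(\log\log n)$ header bits give a polylogarithmic price for all feasible demands (Theorem 3).

The first item is the main result, and the first bound in the second item nearly matches it.

We next relate the price to (1) and review earlier work. Section II gives the formulation and Section III the approach. Sections IV and V prove the lower bound. Sections VI and VII construct plans.

### A. An interpretation of the price

Suppose that rates $x$ are achievable with all link utilizations at most $u$. A plan of price $\beta$ then achieves $x/\beta$ with the same bound on utilization. For $U_s=\log x_s$, the first term of (1) falls by at most $\log\beta$ per session. Our upper bounds make no claim about the second term.

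The lower bound applies to $f$ as a whole. Take one session with maximum flow $1$, utility $\log_2x$, and costs $\phi_l(w)=w/(|\mathcal L|(c_l-w))$. Half of a maximum flow gives $f\ge-2$. If the plan limits the session to rate $1/\beta$, then every operating point within the plan has $f\le-\log_2\beta$.

### B. Background and Relation to Previous Work

Gallager [2] and Paganini and Mallada [3] study routing by per-destination fractions. Gallager's blocking rule changes the acyclic graph in response to the traffic, so our lower bound does not apply to it. The bound measures what such adaptation can be worth. Acyclic graphs on link–label pairs also underlie deadlock avoidance by virtual channels [4], and Theorem 1 covers that model.

Oblivious routing fixes the splitting ratios as well as the routes. It is polylogarithmically competitive in undirected networks [5], [6]. It can lose a factor $\Omega(\sqrt n)$ in directed networks [7], and $\Omega(n)$ when it must be destination-based [8]. These bounds do not settle our question, because our fractions adapt. In particular, every acyclic network has a plan with one label and price $1$. Semi-oblivious routing [9] adapts the rates on preselected paths, but it limits the number of paths, whereas we limit the number of labels.

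The closest work is that of Haeupler, Jiang and Saranurak [10]. For polynomially bounded capacities, they approximate maximum flows between all node sets within a factor $n^{o(1)}$. They use a *DAG projection*, an acyclic graph with $n^{o(1)}$ copies of each node and some auxiliary vertices. Their construction doubles the number of copies at each level of the expander hierarchy of [11]. A version that also preserves costs appears in [12].

A plan is a DAG projection in which every arc lies over an actual link. Theorem 1 shows that the subpolynomial overhead cannot be made polylogarithmic for such projections. We know of no earlier lower bound of this kind. It does not cover projections with auxiliary vertices.

Our bound for all demands follows the doubling recursion of [10]. We remove the auxiliary vertices and allow many commodities and arbitrary capacities. The bound for $d$ demands needs a further idea, Lemma 9. Theorem 3 combines known tools in the spirit of compact oblivious routing [13], and we include it to show that the lower bound needs asymmetry.

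Several ingredients are borrowed. Lemma 2 adapts the nearly orthogonal vectors and periodic slabs of Ruzsa–Szemerédi constructions [14], [15], and uses random Cayley graphs [16]. Lemma 7 is an exchange argument known from expander hierarchies [17]. Lemma 8 combines the cut-matching game [18], [19] with routing through a random intermediate point [20]. We prove the forms that we need.

## II. Problem Formulation

Logarithms are to base $2$, $n\ge4$, and all implied constants are absolute. The symbol $\mathbb E$ denotes a uniform average over the indicated variables.

A *path* is a simple directed path, possibly a single node. A *path flow* $F$ gives nonnegative weights to paths. Its *load* $w^F_l$ is the weight of the paths through link $l$. Its *demand* is the matrix whose $(i,k)$ entry is the weight of the paths from $i$ to $k$. The flow has *congestion* $\beta$ if $w^F\le\beta c$. A demand is *feasible* if it is the demand of a path flow with congestion $1$.

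A *plan with $r$ labels* has a digraph $\mathcal G_k$ for each destination $k$. The vertices of $\mathcal G_k$ are *states* $(i,a)$, with $i\in\mathcal N$ and $1\le a\le r$. We require the following.

**(A1$_r$)** Each $\mathcal G_k$ is acyclic, and it has an arc $(i,a)\to(j,b)$ only if $(i,j)\in\mathcal L$.

For $r=1$ this is the loop-freedom assumption of [1].

A source may inject traffic at any of its states. Each state splits the traffic for $k$ over its outgoing arcs, and traffic is delivered when it reaches a state of $k$. All arcs over a link share its capacity. A packet may revisit a physical node under another label, but it visits each node at most $r$ times.

The *price* of a plan on a set $\mathcal D$ of feasible demands is the least $\beta$ such that every demand in $\mathcal D$, divided by $\beta$, can be delivered within the capacities. The injections and routing fractions may depend on the whole demand. The graphs may not.

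## III. Solution Approach

We first replace plans by a simpler object. A *word* $W$ is a finite sequence of nodes. Its *width* is the largest number of occurrences of any node. An *ordering* is a word that lists each node once.

A *$W$-path* is a path whose node sequence is a subsequence of $W$. We say that $W$ *carries* a demand with congestion $\beta$ if some flow on $W$-paths has this demand and congestion.

*Lemma 1:*

(a) If a word of width $r$ carries every demand in $\mathcal D$ with congestion $\beta$, then some plan with $r$ labels has price at most $\beta$ on $\mathcal D$.

(b) For every plan and destination $k$, there is a word that contains each node once per state and carries, with congestion $1$, every demand toward $k$ that the plan can deliver.

*Proof:* (a) Use the positions of the word as states. Join an earlier position to a later one whenever their nodes are joined by a link. Embed the paths of the given flow in this graph, and choose the fractions for each destination in proportion to the resulting arc flows. Induction along the word shows that these fractions reproduce the arc flows.

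(b) List the states of $\mathcal G_k$ in topological order and erase the labels. Every permitted walk is a subsequence of this word. Erasing the loops of a walk preserves that property and increases no load. ■

The idea of the lower bound is as follows. Suppose that traffic must reach a hub and then leave it, and that both legs use the same part of the network. Cut a word in the middle. Each unit of traffic either finishes its first leg in the first half or starts its second leg in the second half.

If a word of length $m$ could carry an amount proportional to $m$ on one leg, this observation would give nothing. We build networks in which the amount is at most proportional to $m^2$, up to a small error. The bound for two legs is then proportional to $2(m/2)^2$, a gain of a factor $2$.

Two devices let us repeat this gain. A *selector* forces traffic to leave a subnetwork through a prescribed exit, although all traffic has the same final destination. Two pools of subnetworks, joined by an expander, then restore the quadratic bound at the next level.

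For the upper bounds, we delete a well-connected set of links and treat separately the parts of each path before and after that set. This doubles the width at every level. For a list of demands, we show that one of the two recursive calls can be given a much smaller total load.

## IV. Construction of the Network

Fix a sufficiently large integer $h$, and put

$$t=40h,\qquad \delta=2^{-t/8},\qquad R=\mathbb Z_{48}^{\,t},\qquad Q=|R|.$$

Fix a set $J\subset R$ with $|J|=2^{t/2}$. The next lemma supplies the selector, in parts (i) and (ii), and the expander, in part (iii).

*Lemma 2:* Let $\Sigma$ be a nonempty set with $\log|\Sigma|\le23ht$. There exist

- a finite abelian group $Z$ with $\log|Z|=O(h^2\log h)$,
- maps $\chi_u:Z\to R$ and $e_u:R\to Z$ for $u\in\Sigma\times R$,
- a set $R_0\subset R$ with $|R_0|\le2^{-t}Q$, and
- elements $\xi_j$ of $X:=Z\times Z\times R$ for $j\in J$,

such that the following hold for all $z\in Z$ and $a\in R$.

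(i) $\chi_u(z+e_u(a))=\chi_u(z)+a$.

(ii) If $u'\ne u$, then $\chi_u(z+e_{u'}(a))\in\chi_u(z)+R_0$.

(iii) Define $T_{\sigma,j}(a,x)=x+\xi_j+(e_{\sigma,j}(a),0,0)$. For every $\sigma\in\Sigma$ and all $g,g':X\to[0,1]$,

$$\mathbb E_{x\in X,\,j\in J}\big[g(x)\,g'(T_{\sigma,j}(a,x))\big]\le(\mathbb E g)(\mathbb E g')+\delta .$$

The proof is in Appendix A. By (i), every fiber of $\chi_u$ has $|Z|/Q$ elements, and

$$(z,a)\mapsto z+e_u(a)\quad\text{maps }\chi_u^{-1}(\alpha)\times R\text{ bijectively onto }Z. \tag{2}$$

By (ii), all the maps with $u'\ne u$ together send $\chi_u^{-1}(\alpha)\times R$ into one set of at most $2^{-t}|Z|$ elements.

### A. Gadgets

A *gadget* $\Gamma$ is a network with a *hub* $\rho$, with *entries* $\mathrm{in}_\sigma$ and *exits* $\mathrm{out}_\sigma$ indexed by a set $\Sigma$, and with a nonempty set of other nodes called *marked*. Each marked node has exactly one incoming link. We require two properties.

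**(G1)** For every $\sigma$, the maximum flow from $\mathrm{in}_\sigma$ to $\rho$ and the maximum flow from $\rho$ to $\mathrm{out}_\sigma$ both equal $1$. The links leaving $\mathrm{in}_\sigma$ have total capacity $1$, as do the links entering $\mathrm{out}_\sigma$.

**(G2)** When $\rho$ is deleted, the maximum flow from $\mathrm{in}_\sigma$ to $\mathrm{out}_\sigma$, averaged over $\sigma$, is at most $\delta$.

A cut that separates $\mathrm{in}_\sigma$ from $\mathrm{out}_\sigma$ separates $\mathrm{in}_\sigma$ from $\rho$, or $\rho$ from $\mathrm{out}_\sigma$. Hence (G1) also gives a unit flow from $\mathrm{in}_\sigma$ to $\mathrm{out}_\sigma$.

The initial gadget $\Gamma_0$ is the path $\mathrm{in}\to v\to\rho\to v'\to\mathrm{out}$, with unit capacities and with $v,v'$ marked.

### B. The Recursive Step

Given a gadget $\Gamma$, apply Lemma 2 to its index set. Put $Y=R\times X$ and $M=|Z|^2$, and write $x=(x_1,x_2,x_3)$ for $x\in X$.

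The new network $\Gamma^+$ has index set $\Sigma^+=\Sigma\times J\times R^4$. For $\omega=(\sigma,j,b,\alpha_1,\alpha_2,\alpha_2')\in\Sigma^+$, define

$$\begin{aligned}
X_\omega&=\{x\in X:\ \chi_{\sigma,b}(x_2)=\alpha_2\},\\
Y_\omega&=\{(a,x)\in Y:\ \chi_{\sigma,j}(x_1)=\alpha_1,\ \ x+\xi_j\in X_\omega\}.
\end{aligned}$$

Define $Y'_\omega$ like $Y_\omega$, with $\alpha_2'$ in place of $\alpha_2$. Each of these three sets has $M$ elements. By (2), $T_{\sigma,j}$ maps $Y_\omega$ bijectively onto $X_\omega$.

The network $\Gamma^+$ has the following parts.

- There are copies $A_y$ and $B_y$ of $\Gamma$ for each $y\in Y$, with capacities divided by $M$. Their marked nodes are the marked nodes of $\Gamma^+$.
- There are *gates* $G_x,G'_x$ for $x\in X$, and $H_z,H'_z$ for $z\in Z^2$. A gate is one link between two new nodes, and it is entered at its tail and left at its head.
- There are a new hub $\rho^+$, new entries $\mathrm{in}^+_\omega$, and new exits $\mathrm{out}^+_\omega$.

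The table lists the connecting links, for all values of the indices. In the first row, $\sigma$ is the first component of $\omega$. Every gate and every connecting link has capacity $1/M$.

| Forward link | Mirror link |
|---|---|
| $\mathrm{in}^+_\omega\to\mathrm{in}_\sigma(A_y)$, for $y\in Y_\omega$ | $\mathrm{out}_\sigma(B_y)\to\mathrm{out}^+_\omega$, for $y\in Y'_\omega$ |
| $\mathrm{out}_\sigma(A_y)\to G_{T_{\sigma,j}(y)}$ | $G'_{T_{\sigma,j}(y)}\to\mathrm{in}_\sigma(B_y)$ |
| $G_x\to\rho(B_{a,x})$ | $\rho(A_{a,x})\to G'_x$ |
| $\mathrm{out}_\sigma(B_{a,x})\to H_{(x_1,\,x_2+e_{\sigma,a}(x_3))}$ | $H'_{(x_1,\,x_2+e_{\sigma,a}(x_3))}\to\mathrm{in}_\sigma(A_{a,x})$ |
| $H_z\to\rho^+$ | $\rho^+\to H'_z$ |

The construction has a *mirror symmetry*. Reverse all links, and interchange $A$ with $B$, entries with exits, primed with unprimed gates, and $\alpha_2$ with $\alpha'_2$. The result is the same construction applied to the reverse of $\Gamma$.

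Fix $\omega=(\sigma,j,b,\alpha_1,\alpha_2,\alpha_2')$. For $y\in Y_\omega$, put $x=T_{\sigma,j}(y)$. A path *follows strand $y$* if it does the following in turn:

1. It goes from $\mathrm{in}^+_\omega$ to $A_y$ and crosses this copy from $\mathrm{in}_\sigma$ to $\mathrm{out}_\sigma$.
2. It passes $G_x$ and crosses $B_{b,x}$ from its hub to $\mathrm{out}_\sigma$.
3. It passes the attached $H$ gate and ends at $\rho^+$.

*Lemma 3:* For each $\omega$ there is a set of *blocked* gates, of total capacity at most $\delta/2$, such that every path from $\mathrm{in}^+_\omega$ that avoids them has these properties.

(a) If it ends at $\rho^+$, it follows a strand.

(b) If it ends at $\mathrm{out}^+_\omega$ and avoids $\rho^+$, its last link comes from a copy $B_{a,x}$ with $x\in X_\omega$.

*Proof:* We block three groups of gates.

First, block $G'_x$ whenever $(a,x)\in Y_\omega$. Membership in $Y_\omega$ does not depend on $a$, so there are $M/Q$ such gates.

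Second, block $G_{T_{\sigma',j'}(y)}$ whenever $y\in Y_\omega$ and $(\sigma',j')\ne(\sigma,j)$. Fix $j'$ and subtract $\xi_{j'}$ from the index of the gate. By Lemma 2(ii), the first coordinate of the result lies in $\chi_{\sigma,j}^{-1}(\alpha_1+R_0)$, a set of at most $2^{-t}|Z|$ elements. The second coordinate takes $|Z|/Q$ values and the third takes $Q$ values. Summing over $j'$ gives at most $|J|2^{-t}M$ gates.

Third, block the $H$ gate attached to $\mathrm{out}_{\sigma'}(B_{a,x})$ whenever $x\in X_\omega$ and $(\sigma',a)\ne(\sigma,b)$. The second coordinate of its index lies in $\chi_{\sigma,b}^{-1}(\alpha_2+R_0)$. There are at most $2^{-t}M$ such gates.

The total blocked capacity is at most $1/Q+2^{-t/2}+2^{-t}\le\delta/2$.

Now follow a path from $\mathrm{in}^+_\omega$ that avoids these gates. It enters some $A_y$, with $y\in Y_\omega$, at $\mathrm{in}_\sigma$. Links leave $A_y$ only from its hub and its exits. The first group prevents it from leaving at the hub. The second group forces it to leave from $\mathrm{out}_\sigma$ through $G_x$, where $x=T_{\sigma,j}(y)\in X_\omega$.

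The path next enters some $B_{a,x}$ at its hub. It can leave this copy only from an exit, toward either a new exit or an $H$ gate. New exits have no outgoing links, and $H$ gates lead only to $\rho^+$. This proves (b). If the path uses an $H$ gate, the third group forces $a=b$ and the exit $\mathrm{out}_\sigma$. This proves (a). ■

*Lemma 4:* $\Gamma^+$ is a gadget.

*Proof:* No new link touches a marked node.

The $M$ strands of $\omega$ use distinct copies and distinct $G$ gates, because $T_{\sigma,j}$ is a bijection from $Y_\omega$ to $X_\omega$. They use distinct $H$ gates by (2), applied with $u=(\sigma,b)$. Each strand can carry $1/M$, so there is a unit flow from $\mathrm{in}^+_\omega$ to $\rho^+$. The links leaving $\mathrm{in}^+_\omega$ have total capacity $1$. The mirror symmetry gives the rest of (G1).

By Lemma 3(b), a flow from $\mathrm{in}^+_\omega$ to $\mathrm{out}^+_\omega$ that avoids $\rho^+$ has value at most

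$$\frac\delta2+\frac1M\,\big|\{(a,x)\in Y'_\omega:\ x\in X_\omega\}\big|.$$

The set $Y'_\omega$ does not depend on $\alpha_2$, and a given $x$ lies in $X_\omega$ for exactly one value of $\alpha_2$. The average of this bound is therefore $\delta/2+1/Q\le\delta$, which is (G2). ■

## V. Lower Bound on the Price

Let $W$ be a word on the nodes of a gadget. Write $\Phi_W(u,v)$ for the largest value of a flow on $W$-paths from $u$ to $v$ with congestion $1$. Write $m(W)$ for the average number of occurrences in $W$ of a marked node.

Call the gadget *$(\epsilon,\kappa)$-hard* if, for every word $W$,

$$\max\Big\{\mathbb E_\sigma\Phi_W(\mathrm{in}_\sigma,\rho),\ \ \mathbb E_\sigma\Phi_W(\rho,\mathrm{out}_\sigma)\Big\}\le\big(\epsilon+\kappa\,m(W)\big)^2. \tag{3}$$

This property is preserved when the gadget is reversed. The next lemma gains the factor $2$ described in Section III.

*Lemma 5:* In an $(\epsilon,\kappa)$-hard gadget, every word $W$ satisfies

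$$\sqrt{\mathbb E_\sigma\Phi_W(\mathrm{in}_\sigma,\mathrm{out}_\sigma)}\le\sqrt\delta+\sqrt2\,\epsilon+\frac{\kappa\,m(W)}{\sqrt2}.$$

*Proof:* Split $W$ into an initial part $W'$ and a final part $W''$ with equally many marked letters. If the number of marked letters is odd, the middle one belongs to neither part. Then $m(W'),m(W'')\le m(W)/2$. Every occurrence of $\rho$ lies in one of the two parts, since $\rho$ is unmarked.

Take a $W$-path from $\mathrm{in}_\sigma$ to $\mathrm{out}_\sigma$ through $\rho$, and fix an embedding of it in $W$. If $\rho$ falls in $W'$, the part up to $\rho$ is a $W'$-path. Otherwise the part from $\rho$ onward is a $W''$-path. Paths through $\rho$ thus carry at most

$$\Phi_{W'}(\mathrm{in}_\sigma,\rho)+\Phi_{W''}(\rho,\mathrm{out}_\sigma).$$

By (G2) and (3), the average of the total flow is at most $\delta+2(\epsilon+\kappa m(W)/2)^2$. Take square roots. ■

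*Lemma 6:* If $\Gamma$ is $(\epsilon,\kappa)$-hard and $\epsilon\ge\sqrt\delta$, then $\Gamma^+$ is $(4\epsilon,\,2^{-1/4}\kappa)$-hard.

*Proof:* By the mirror symmetry, it suffices to bound the flow from the entries to the hub.

Fix a word $W$ on $\Gamma^+$. Its restriction to any copy is a word on $\Gamma$. Using the unscaled capacities of $\Gamma$, define

$$p_\sigma(y)=\Phi_{W|A_y}(\mathrm{in}_\sigma,\mathrm{out}_\sigma),\qquad q_\sigma(y)=\Phi_{W|B_y}(\rho,\mathrm{out}_\sigma).$$

These numbers lie in $[0,1]$ by (G1). A strand carries at most the smaller of the amounts that its two copies can carry. Lemma 3(a) and the inequality $\min\{p,q\}\le\sqrt{pq}$ give

$$\Phi_W(\mathrm{in}^+_\omega,\rho^+)\le\frac\delta2+\frac1M\sum_{y\in Y_\omega}\sqrt{p_\sigma(y)\,q_\sigma(b,T_{\sigma,j}(y))}.$$

For fixed $(\sigma,j,b)$, the sets $Y_\omega$ partition $Y$ into equal parts as $(\alpha_1,\alpha_2)$ varies. Averaging over $\omega$ therefore makes $\sigma,j,b$ and $y=(a,x)$ independent and uniform.

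For fixed $\sigma$ and $a$, apply Lemma 2(iii) with $g(x)=\sqrt{p_\sigma(a,x)}$ and $g'(x)=\mathbb E_b\sqrt{q_\sigma(b,x)}$. With $y,y'$ independent and uniform in $Y$, we obtain

$$\begin{aligned}
\mathbb E_\omega\Phi_W(\mathrm{in}^+_\omega,\rho^+)&\le2\delta+\mathbb E_{y,y'}\,\mathbb E_\sigma\sqrt{p_\sigma(y)\,q_\sigma(y')}\\
&\le2\delta+\Big(\mathbb E_y\sqrt{\mathbb E_\sigma p_\sigma(y)}\Big)\Big(\mathbb E_{y'}\sqrt{\mathbb E_\sigma q_\sigma(y')}\Big).
\end{aligned} \tag{4}$$

The second step is the Cauchy–Schwarz inequality in $\sigma$.

Put $m_A=\mathbb E_y\,m(W|A_y)$ and $m_B=\mathbb E_y\,m(W|B_y)$, so that $m_A+m_B=2m(W)$. Bound the first factor in (4) by Lemma 5 and the second by (3). Since $\sqrt\delta\le\epsilon$, their product is at most

$$\frac1{\sqrt2}\big((2+\sqrt2)\epsilon+\kappa m_A\big)\big(\epsilon+\kappa m_B\big)\le\frac1{\sqrt2}\Big(\frac{3+\sqrt2}{2}\,\epsilon+\kappa\,m(W)\Big)^2 .$$

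The square root of the right side of (4) is thus at most

$$\Big(\sqrt2+2^{-1/4}\,\frac{3+\sqrt2}2\Big)\epsilon+2^{-1/4}\kappa\,m(W).$$

The coefficient of $\epsilon$ is less than $4$. ■

We can now prove the main result.

*Theorem 1:* For every sufficiently large $h$, there is a directed network with $n$ nodes, one destination and $d$ sources, where

$$\log d=\Theta(h^2),\qquad\log n=O(h^3\log h),$$

such that the following hold.

(a) Each source, when active alone, can send at rate $1$.

(b) Under any plan with $r$ labels, the largest rate of a source that is active alone, averaged over the sources, is at most $9r^22^{-h/2}$.

In particular, the price $\beta$ of the plan on these $d$ unit demands satisfies $r^2\beta\ge2^{h/2}/9$. This is $2^{\Omega(\sqrt{\log d})}$, and it is also $2^{\Omega((\log n/\log\log n)^{1/3})}$.

*Proof:* In $\Gamma_0$, each flow in (3) is at most $1$. It vanishes unless a marked node occurs, and in that case $m(W)\ge1/2$. So $\Gamma_0$ is $(\sqrt\delta,2)$-hard.

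Put $\Gamma_{i+1}=\Gamma_i^+$. Each step increases $\log|\Sigma|$ by exactly $t/2+4t\log48<23t$. Lemma 2 therefore applies in all of the first $h$ steps, and the index set of $\Gamma_h$ has size $2^{\Theta(h^2)}$. Each step multiplies the number of nodes by $2^{O(h^2\log h)}$.

Take $\Gamma_h$, with its entries as sources and its hub as destination. Part (a) is (G1). Since $4^h\sqrt\delta=2^{-h/2}$, Lemma 6 shows that $\Gamma_h$ is $(2^{-h/2},\,2^{1-h/4})$-hard.

By Lemma 1(b), a plan gives a word with $m(W)\le r$. The average rate is then at most

$$\big(2^{-h/2}+2^{1-h/4}r\big)^2\le9r^22^{-h/2}.\qquad ■$$

Part (b) bounds an average. It follows that for any probability distribution on plans, some fixed source has expected rate at most $9r^22^{-h/2}$.

The proof counts states only at marked nodes, which have one incoming link. The theorem therefore also holds when a state consists of an incoming link and a label, as with virtual channels.

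## VI. Plans for Directed Networks

We use two elementary facts.

**(F1)** Suppose that traffic is moved in two stages, carried by $W_1$ and $W_2$ with congestions $\beta_1$ and $\beta_2$. Then $W_1W_2$ carries it with congestion $\beta_1+\beta_2$. To see this, join the paths and erase loops.

**(F2)** Any path flow can be replaced by a flow on a single ordering, with no larger load and the same total weight starting and ending at each node. To see this, cancel cycles in the total load and decompose it again. The pairing of starts with ends may change. By scaling paths down, the same ordering serves any smaller vector of starting weights.

Call a weight function $\mu:\mathcal N\to\mathbb R_+$ *$\gamma$-linked* if, for every node set $S$ with complement $\bar S$, the links from $S$ to $\bar S$ have capacity

$$c(S,\bar S)\ge\min\{\mu(S),\mu(\bar S)\}/\gamma.$$

By the max-flow min-cut theorem, any starting weights at most $\mu$ can then be sent, with congestion $\gamma$, to any ending weights at most $\mu$ with the same total. Below, "component" means strongly connected component.

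*Lemma 7:* A strongly connected network $C$ with at least two nodes has a link set $E$ with two properties. Every component of $C-E$ has at most $|C|/2$ nodes. If $\mu(v)$ is the capacity of the links of $E$ incident with $v$, then $\mu$ is $2$-linked.

*Proof:* Among link sets with the first property, let $E$ have minimum capacity. Let $|S|\le|C|/2$. Remove from $E$ the links that touch $S$, and add all links from $S$ to $\bar S$. Each resulting component lies in $S$ or in a component of $C-E$, so the first property persists. Minimality gives $c(S,\bar S)\ge\mu(S)/2$. The same argument gives $c(\bar S,S)\ge\mu(S)/2$. ■

*Lemma 8:* Let $\mu$ be $\gamma$-linked in a network with at most $n$ nodes. There is an *exchange word* of width $O(\log^2n)$ that carries, with congestion $O(\gamma\log^2n)$, every demand whose row and column sums are at most $\mu$.

The proof is in Appendix B. The next lemma stops traffic at links that many members of a family use. From those links, one common flow will serve every member.

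*Lemma 9:* Let $\mathcal F$ be a finite family of path flows, each with load at most $c$, and let $\theta>0$. After splitting weights, each path can be cut into a *kept* initial part and a *discarded* final part, possibly empty, so that the following hold.

(a) The kept parts of all members together have load at most $\theta c$.

(b) Let $D$ be the sum of the nonempty discarded parts of all members. At every node, the nonempty discarded parts of any one member have starting weight at most that of $D/\theta$.

*Proof:* Given $\eta\in[0,1]^{\mathcal L}$, stop a fraction $\eta_l$ of the surviving weight of each path just before it uses link $l$. Let $a_l(\eta)$ be the weight that arrives at $l$, summed over $\mathcal F$. It is continuous in $\eta$. Brouwer's theorem gives a solution of

$$\eta_l=1-\frac{\theta c_l}{\max\{\theta c_l,\ a_l(\eta)\}},\qquad l\in\mathcal L .$$

The load that passes $l$ is $(1-\eta_l)a_l\le\theta c_l$, which is (a).

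If $\eta_l>0$, then $a_l>\theta c_l$. Hence one member has weight at most $\eta_lc_l\le\eta_la_l/\theta$ stopped at $l$, while the whole family has weight $\eta_la_l$ stopped there. Summing over the links that leave a node gives (b). ■

Fix a power of two $K\ge2$. For an integer $\Delta\ge1$, say that a finite family of path flows has *order $\Delta$* if each member has load at most $c$ and the loads sum to at most $K^\Delta c$. A family of any size has *order $\infty$* if each member has load at most $c$.

*Lemma 10:* There is $L=O(K^5\log^2n)$ with the following property. Suppose that every component of a subnetwork of $\mathcal G$ has at most $K^j$ nodes, and that $\mathcal F$ is a family of order $\Delta$ in this subnetwork. Then one word, containing all its nodes, carries the demand of each member of $\mathcal F$, with width and congestion at most

$$\tau(j,\Delta):=(L+1)\sum_{0\le i\le\Delta}\binom ji-L .$$

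*Proof:* We use induction on $j$. For $j=0$ the subnetwork is acyclic, and a topological ordering suffices.

For $j\ge1$ it is enough to treat one component $C$. Indeed, we can restrict every path to each component and concatenate the resulting words in topological order. The links between components keep their original loads.

*Separators.* Apply Lemma 7 repeatedly to every remaining component with more than $K^{j-1}$ nodes, deleting the links that it gives. There are at most $\log K$ rounds, each involving at most $K$ components. We obtain disjoint link sets $E_1,\dots,E_q$, with $q\le K^2$, and corresponding weights $\mu_1,\dots,\mu_q$. Each $\mu_i$ is $2$-linked in the component where it arose. Let $V_i$ be its exchange word, and put $E=\bigcup_iE_i$. The induction hypothesis applies to $C-E$.

A path that meets $E$ has a *prefix* before its first link in $E$, a *suffix* after its last such link, and a middle part. It has *type* $(i,i')$ if these two links lie in $E_i$ and $E_{i'}$. Call $i$ its *class*.

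The suffixes, together with the paths that avoid $E$, form a family of order $\Delta$ in $C-E$. Induction gives a word $W_2$ for this family.

*Prefixes.* For one member of $\mathcal F$, the prefixes of class $i$ have ending weights at most $\mu_i$. For finite $\Delta$, their sum over $\mathcal F$ has ending weights at most $K^\Delta\mu_i$ and load at most $K^\Delta c$. There are three cases.

- If $\Delta=\infty$, keep all prefixes. Induction gives a word $W_1$ for them.
- If $\Delta=1$, let $W_1$ be empty. For each class, apply (F2) to the sum over $\mathcal F$ of the prefixes of that class.
- If $2\le\Delta<\infty$, apply Lemma 9 to each class with $\theta=K^{\Delta-3}$. Since $q\le K^2$, the kept parts of all classes form a family of order $\Delta-1$. Induction gives a word $W_1$ for it. For each class, apply (F2) to $D/\theta$. By Lemma 9(b), the resulting ordering moves the stopped traffic of any member, with congestion $K^3$ and ending weights at most $K^3\mu_i$.

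In every case, $W_1$ followed by at most $q$ orderings brings the class-$i$ traffic of any member to a distribution bounded by $2K^3\mu_i$.

*Middle parts.* For each type $(i,i')$, consider the path flows in $C$ with load at most $c$, starting weights at most $\mu_i$, and ending weights at most $\mu_{i'}$. Choose one, $F_{ii'}$, of maximum total weight. By (F2) we may take it on one ordering.

The middle parts of type $(i,i')$ of any member form such a flow. A scaled-down copy of $F_{ii'}$ therefore has the same total weight as that member's traffic of this type. Move this traffic by $V_i$ to the starts of the copy, and send it along the copy. Then use $V_{i'}$ to move each portion to the start of its own suffix. The demands given to each $V_i$ have row and column sums at most $2K^3\mu_i$.

The complete word is

$$W_1\ (\text{at most }q\text{ orderings})\ V_1\cdots V_q\ (q^2\text{ orderings})\ V_1\cdots V_q\ W_2 .$$

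The part between $W_1$ and $W_2$ has width and congestion $O(K^5\log^2n)$. Let $L$ bound both. By (F1) and Pascal's rule, the total width and congestion are at most

$$\tau(j-1,\Delta-1)+L+\tau(j-1,\Delta)=\tau(j,\Delta).\qquad ■$$

*Theorem 2:* Let $\mathcal G$ be a directed network with arbitrary positive capacities.

(a) Some plan has $r,\beta\le2^{O(\sqrt{\log n})}$ on the set of all feasible demands.

(b) For every list of $d\ge2$ feasible demands, some plan has $r,\beta\le2^{O(\sqrt{\log d\log\log n})}\log^3n$ on that list.

*Proof:* Choose a path flow of congestion $1$ for each demand, and apply Lemmas 10 and 1(a).

For (a), take $\log K=j=\lceil\sqrt{\log n}\rceil$ and $\Delta=\infty$. Then $\tau\le(L+1)2^j$.

For (b), take $\log K=\lceil\sqrt{\log d\log\log n}\rceil$, $j=\lceil\log n\rceil$ and $\Delta=\lceil\log d/\log K\rceil$. Then $\tau\le(L+1)(j+1)^\Delta$, which gives the stated bound. ■

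*Corollary 1:* Fix $p\ge2$. Over directed networks with $\log n\le(\log d)^p$ and lists of at most $d$ feasible demands, the worst-case value of the smallest achievable $\max\{r,\beta\}$ is

$$2^{(\log d)^{1/2+o(1)}}\qquad\text{as }d\to\infty .$$

*Proof:* The upper bound is Theorem 2(b). For the lower bound, use the largest $h$ for which the network of Theorem 1 has at most $d$ sources. Then $h=\Theta(\sqrt{\log d})$, and $\log n\le(\log d)^2$ for large $d$. ■

## VII. Plans for Symmetric Networks

A network is *symmetric* if every link has a reverse link of the same capacity. We use the following decomposition theorem of Bienkowski, Korzeniowski and Räcke [6]; see also [5].

*Lemma 11 ([6]):* A connected symmetric network has a rooted tree of node sets, called clusters, of depth $O(\log n)$. The root is $\mathcal N$, the leaves are singletons, and the children of each cluster partition it. For a non-leaf cluster $S$ and $v\in S$, let $\pi_S(v)$ be the capacity from $v$ to the nodes outside the child that contains $v$. Then the demand $\pi_S(u)\pi_S(v)/\pi_S(S)$, for $u,v\in S$, can be routed inside $S$ with congestion $O(\log^3n)$.

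*Theorem 3:* Every symmetric network has a plan with $O(\log^3n)$ labels and price $O(\log^6n)$ on the set of all feasible demands.

*Proof:* We may assume that the network is connected. Applying the routing of Lemma 11 to each cut of $S$ shows that $\pi_S$ is $O(\log^3n)$-linked inside $S$.

For $v\in S$, let $b_S(v)$ be the capacity from $v$ to the nodes outside $S$. Then $b_S\le\pi_S$, and $b_{S'}=\pi_S$ on each child $S'$ of $S$.

Fix a feasible demand. For a pair $(i,k)$, list the clusters on the tree path from $\{i\}$ to $\{k\}$, omitting the highest one. Spread the traffic of this pair over each listed cluster $S$ in turn, in proportion to $b_S$. Each move is between a child and its parent, or between two children of the omitted cluster. Assign the move to the parent.

By feasibility, the pairs with exactly one end in $S$ have total demand at most $2b_S(S)$. The moves assigned to $S$ therefore have row and column sums at most $4\pi_S$. By Lemma 8, one word on $S$, of width $O(\log^2n)$, carries them with congestion $O(\log^5n)$.

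Concatenate these words in order of decreasing depth, and then again in order of increasing depth. Each node and each link lies in $O(\log n)$ clusters. The result follows from (F1) and Lemma 1(a). ■

## VIII. Conclusion

An algorithm that optimizes over loop-free routes fixed in advance is limited by those routes. With symmetric capacities, $O(\log\log n)$ header bits reduce the loss of throughput to a polylogarithmic factor. In general directed networks this is impossible, even for a single session and a randomized choice of routes. For lists of $d$ demands in networks of quasi-polynomial size, the best worst-case bound on labels and price together is $2^{(\log d)^{1/2+o(1)}}$.

We have not determined the exponent of $\log n$ for the set of all demands; it lies between $1/3$ and $1/2$. Our upper bounds are existence results, and we do not give a distributed method for computing the plans.

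## Appendix A: Proof of Lemma 2

Put $U=\Sigma\times R$, so that $\log|U|=O(ht)$. Let $N=C_0h$ for a large integer constant $C_0$. Choose independent uniform vectors $v_{u,i}\in\{-1,1\}^N$, for $u\in U$ and $1\le i\le t$.

Call $i$ *bad* for distinct $u,u'$ if $|\langle v_{u,i},v_{u',i}\rangle|>N/48$. By Hoeffding's inequality, this has probability at most $2e^{-N/4608}$. The probability that some pair has at least $t/2$ bad indices is thus at most

$$|U|^2\,2^t\,\big(2e^{-N/4608}\big)^{t/2}.$$

This is less than $1$ when $C_0$ is large. Fix a choice with no such pair.

Let $Z=(\mathbb Z_{48N}^N)^t$. Then $\log|Z|=tN\log(48N)=O(h^2\log h)$. Define

$$\chi_u(z)_i=\big\lfloor\langle v_{u,i},z_i\rangle/N\big\rfloor,\qquad e_u(a)_i=a_i\,v_{u,i}.$$

Here the inner product is represented in $\{0,\dots,48N-1\}$, and $a_i$ in $\{0,\dots,47\}$. Since $\langle v_{u,i},v_{u,i}\rangle=N$, part (i) follows.

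If $i$ is not bad for $u,u'$, adding $e_{u'}(a)$ changes the $i$th inner product by less than $N$, modulo $48N$. The $i$th coordinate of $\chi_u$ then changes by $-1$, $0$ or $1$. So (ii) holds when $R_0$ is the set of vectors with at least $t/2$ coordinates in $\{-1,0,1\}$. Its density in $R$ is at most $2^t(3/48)^{t/2}=2^{-t}$.

For (iii), choose the $\xi_j$ independently and uniformly in $X$. Fix $\sigma$, $a$ and a nontrivial character $\psi$ of $X$. The elements $\zeta_j=\xi_j+(e_{\sigma,j}(a),0,0)$ are independent and uniform. Hoeffding's inequality, applied to real and imaginary parts, gives

$$\Pr\big[\,|\mathbb E_j\psi(\zeta_j)|>\delta\,\big]\le4e^{-|J|\delta^2/4}.$$

Here $|J|\delta^2=2^{10h}$, whereas there are only $2^{O(h^2\log h)}$ triples $(\sigma,a,\psi)$. For large $h$, some choice of the $\xi_j$ avoids all these events. For that choice,

$$\mathbb E_{x,j}\,g(x)g'(x+\zeta_j)=\sum_\psi\overline{\hat g(\psi)}\,\hat g'(\psi)\,\mathbb E_j\psi(\zeta_j).$$

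The trivial character contributes $(\mathbb Eg)(\mathbb Eg')$. By the Cauchy–Schwarz inequality and Parseval's identity, the other characters contribute at most $\delta\sqrt{\mathbb Eg^2\,\mathbb Eg'^2}\le\delta$. ■

## Appendix B: Proof of Lemma 8

### A. Reduction to Equal Weights

Assume $\mu\ne0$. Let $v^*$ maximize $\mu$, and put $\theta=\mu(v^*)/n$. Call $v$ *light* if $\mu(v)<\theta$.

The light nodes have total weight at most $\mu(v^*)$. By (F2), one initial ordering moves their outgoing traffic to $v^*$, and one final ordering delivers their incoming traffic from $v^*$. Each has congestion $\gamma$.

Place $2\lfloor\mu(v)/\theta\rfloor$ *tokens* at each node $v$ that is not light. The number $N$ of tokens is even and at most $2n^2$. If each token has weight $\theta/2$, the total weight at $v$ is at most $\mu(v)$.

Divide the remaining demand equally among the tokens at each node. Each token then sends at most $2\theta$ and receives at most $2\theta$.

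### B. Mixing the Tokens

We build a word together with a doubly stochastic matrix $P$ such that the word carries the token-to-token demand $(\theta/2)P$. Start with any ordering and $P=I$.

In each round, split the tokens into two equal halves. Send $\theta/2$ per token from the first half to the second, and likewise from the second to the first. Each of these two flows has congestion $\gamma$ and, by (F2), uses one ordering. Their path decompositions define a doubly stochastic matrix $\Pi$, supported on pairs of tokens in opposite halves.

Put the two orderings in front of the word, and replace $P$ by $\frac12(I+\Pi)P$. The width grows by $2$ and the congestion by at most $\gamma$.

It remains to choose the halves. Let $P_i$ be the rows of $P$, let $\bar P$ be the uniform probability vector, and put $\Psi=\sum_i\|P_i-\bar P\|^2$. By convexity and the parallelogram identity, a round reduces $\Psi$ by at least

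$$\frac14\sum_{i,j}\Pi_{ij}\|P_i-P_j\|^2. \tag{5}$$

Take a standard Gaussian vector $g$ and put $a_i=\langle g,P_i-\bar P\rangle$. Then $\sum_ia_i=0$. The variable $\sum_ia_i^2$ has mean $\Psi$ and second moment at most $3\Psi^2$. By the Paley–Zygmund inequality, it is at least $\Psi/2$ with probability at least $1/12$.

Put $\ell=2\ln(24N^2)$. With probability at least $23/24$, all pairs satisfy $(a_i-a_j)^2\le\ell\,\|P_i-P_j\|^2$. Fix $g$ for which both events hold, and split the tokens at a median $\bar a$ of the $a_i$.

For $i,j$ in opposite halves, $(a_i-a_j)^2\ge(a_i-\bar a)^2+(a_j-\bar a)^2$. Therefore

$$\sum_{i,j}\Pi_{ij}(a_i-a_j)^2\ge2\sum_i(a_i-\bar a)^2\ge2\sum_ia_i^2\ge\Psi .$$

By (5), the round multiplies $\Psi$ by at most $1-1/(4\ell)$. Initially $\Psi<N$. After $O(\log^2n)$ rounds we have $\Psi\le1/(4N^2)$, so every entry of $P$ is at least $1/(2N)$. The word then carries $\theta/(4N)$ between all ordered pairs of tokens simultaneously.

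### C. Routing the Demand

Send a fraction $1/N$ of each token-to-token demand through each intermediate token. In each of the two stages, every ordered pair of tokens exchanges at most $2\theta/N$. Two copies of the word from Part B, with its flow multiplied by $8$, therefore suffice. Together with the two orderings from Part A, they have width $O(\log^2n)$ and congestion $O(\gamma\log^2n)$. ■

## References

[1] J. Nair and D. Manjunath, "Distributed iterative optimal resource allocation with concurrent updates of routing and flow control variables," *IEEE/ACM Transactions on Networking*, vol. 17, 2009.

[2] R. G. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Transactions on Communications*, vol. 25, no. 1, pp. 73–85, 1977.

[3] F. Paganini and E. Mallada, "A unified approach to congestion control and node-based multipath routing," *IEEE/ACM Transactions on Networking*, vol. 17, no. 5, 2009.

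[4] W. J. Dally and C. L. Seitz, "Deadlock-free message routing in multiprocessor interconnection networks," *IEEE Transactions on Computers*, vol. 36, no. 5, 1987.

[5] H. Räcke, "Minimizing congestion in general networks," in *Proceedings of FOCS*, 2002.

[6] M. Bienkowski, M. Korzeniowski, and H. Räcke, "A practical algorithm for constructing oblivious routing schemes," in *Proceedings of SPAA*, 2003.

[7] Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. Räcke, "Optimal oblivious routing in polynomial time," in *Proceedings of STOC*, 2003.

[8] M. Chiesa, G. Rétvári, and M. Schapira, "Lying your way to better traffic engineering," in *Proceedings of CoNEXT*, 2016.

[9] G. Zuzic, B. Haeupler, and A. Roeyskoe, "Sparse semi-oblivious routing: Few random paths suffice," arXiv:2301.06647, 2023.

[10] B. Haeupler, Y. Jiang, and T. Saranurak, "DAG projections: Reducing distance and flow problems to DAGs," arXiv:2604.04752, 2026.

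[11] A. Bernstein, J. Blikstad, T. Saranurak, and T.-W. Tu, "Maximum flow by augmenting paths in $n^{2+o(1)}$ time," in *Proceedings of FOCS*, 2024.

[12] B. Haeupler, Y. Jiang, and T. Saranurak, "Combinatorial minimum cost flow in almost-linear time on dense graphs," arXiv:2610.32556, 2026.

[13] P. Czerner and H. Räcke, "Compact oblivious routing in weighted graphs," in *Proceedings of ESA*, 2020.

[14] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *Proceedings of STOC*, 2002.

[15] A. Goel, M. Kapralov, and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," in *Proceedings of SODA*, 2012.

[16] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures and Algorithms*, vol. 5, no. 2, 1994.

[17] Y. Long, S. Pettie, and T. Saranurak, "Connectivity labeling schemes for edge and vertex faults via expander hierarchies," in *Proceedings of SODA*, 2025.

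[18] R. Khandekar, S. Rao, and U. Vazirani, "Graph partitioning using single commodity flows," *Journal of the ACM*, vol. 56, no. 4, 2009.

[19] A. Louis, "Cut-matching games on directed graphs," arXiv preprint, 2010.

[20] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *Proceedings of STOC*, 1981.
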